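# Bound Before You Expand: A Short Proof of the Bias and Variance of Neighborhood Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback in a recommender system depends both on which items a user sees and on the exposures of neighboring user-item pairs. Li et al. (2024) handle the two effects with the kernel-smoothed N-IPS and N-DR estimators, and their main theorem gives the bias and variance of these estimators. We give a short proof of this theorem. One identity for the mean kernel weight yields the bias. After a Cauchy–Schwarz step, the same identity yields the variance, with no covariance computation. The printed bias formula omits an inverse propensity and is false without it. We restore this factor and state the independence and integrability conditions that the original proof leaves implicit. Our variance bound is sharper than the original, since it has order $1/n$ for every bounded target density. We also derive a corrected generalization bound and the multi-dimensional extension.

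## 1 Introduction

Logged feedback is a selected sample, so training on it directly distorts the learned preferences. Inverse propensity scoring (IPS) (Schnabel et al., 2016) and doubly robust (DR) learning (Wang et al., 2019) correct the distortion by reweighting. Li et al. (2024) extend both methods to interference. They summarize neighboring exposures by a level $g$, estimate the loss at each level with a kernel of bandwidth $h$, and average over a target density $\pi$. Their Theorem 3, on the resulting bias and variance, underlies their claims about unbiased learning, bandwidth choice and generalization.

However, most of its proof is spent on the covariance between the estimates at two levels. The square of the estimator is written as a double integral. The expectation of a product of kernels is then expanded by a second Taylor argument, and the squared mean is expanded and subtracted. This route also needs unconfoundedness for two potential outcomes jointly, which is more than is assumed.

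In this paper we show that the computation can be avoided. A kernel window of width $h$ carries vanishing $\pi$-mass. Consequently the variance and its stated leading term are both $o(1/(nh))$, where $n$ is the number of pairs, and two elementary inequalities prove the variance formula. The complete proof, in Appendix B.1, uses one second difference, Fubini's theorem, dominated convergence and Cauchy–Schwarz. It covers N-IPS and N-DR together, and allows unbounded losses, unbounded target densities and signed kernels.

## 2 Preliminaries: The Neighborhood Estimators

Index the user-item pairs by $j=1,\dots,n$, and drop the index for a generic pair. The *record* of a pair consists of a feature $x$, an exposure $o\in\{0,1\}$, a neighborhood representation $G\in\mathbb R$, and the potential feedback $r(g)=r(1,g)$ at each level $g$. The records have a common law that does not depend on $n$, and all functions are jointly measurable. The propensity $p(g)=p(o=1,G=g\mid x)$ is the conditional density defined by
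$$\mathbb E[o\,v(G)\mid x]=\int v(g)p(g)\,dg .$$

Fix a probability density $\pi$, with $p>0$ on $\mathcal G=\{\pi>0\}$. For a random function $v$, write
$$\langle v\rangle=\int \mathbb E[v(g)]\,\pi(g)\,dg .$$
Given a loss $\ell$, a prediction model $f$ and a fixed imputation model $m$, put
$$\delta(g)=\ell(f(x),r(g)),\qquad \hat\delta(g)=\ell(f(x),m(x,g)),\qquad e=\delta-\hat\delta,\qquad a=e/p .$$

The kernel $K$ is bounded and even, with $\int K=1$ and $\int t^2|K(t)|\,dt<\infty$. Let
$$K_h(s)=\frac{K(s/h)}h,\qquad \mu_2=\int t^2K(t)\,dt,\qquad \bar K(z)=\int K(t)K(z+t)\,dt .$$
The ideal loss and the N-DR estimator of Li et al. are
$$\mathcal L_{\rm ideal}(f)=\frac1n\sum_j\int\delta_j(g)\pi(g)\,dg,\qquad \mathcal L_{\rm DR}(f)=\frac1n\sum_j Z_j,$$
where
$$Z=\int\hat\delta(g)\pi(g)\,dg+Y,\qquad Y=\int o\,K_h(G-g)\,a(g)\,\pi(g)\,dg .$$
The bias is $\mathbb E[\mathcal L_{\rm DR}-\mathcal L_{\rm ideal}]$. Setting $\hat\delta=0$ gives N-IPS, so every result below applies to both estimators.

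## 3 Assumptions under Interference

The representation and consistency assumptions of Li et al. give $r(g)$ its meaning and play no further role here. We keep their other two assumptions, except that we do not need $nh\to\infty$.

**Assumption 1 (Unconfoundedness).** For each $g$, $r(g)$ is independent of $(o,G)$ given $x$.

**Assumption 2 (Smoothness).** The function $p$ is twice differentiable in $g$, and $h\to0$ as $n\to\infty$.

The original proof takes two further steps without a stated hypothesis. It integrates pointwise Taylor remainders, and it equates the variance of an average with the finite variance of one term divided by $n$. To supply conditions for these steps, define
$$Q(g,s)=\frac{p(g+s)-2p(g)+p(g-s)}{s^2},\qquad Q(g,0)=p''(g),\qquad B(g)=\sup_s|Q(g,s)| .$$
By Assumption 2, $Q(g,s)\to p''(g)$ as $s\to0$.

**Assumption 3 (Integrability and Sampling).**

(a) For the bias: $\langle|\delta|+|\hat\delta|+|a|B\rangle<\infty$.

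(b) For the variance: $\langle\delta^2+\hat\delta^2+a^2(1+B)\rangle<\infty$, and the records are pairwise independent.

If the losses and $1/p$ are bounded on $\mathcal G$, as in Assumption 5 of Li et al., both moment conditions follow from $\langle B\rangle<\infty$. This holds, for instance, when $p''$ is bounded. Section 5 shows that the theorem fails if either the condition on $B$ or independence is simply deleted.

## 4 Estimation and Learning under Interference

### 4.1 Bias and Variance

**Theorem 1 (Bias and Variance of N-IPS and N-DR).** Under Assumptions 1–3:

(a) The bias is
$$\operatorname{Bias}(\mathcal L_{\rm DR})=\frac{\mu_2}{2}\int\mathbb E\Big[\frac{p''(g)}{p(g)}\{\delta(g)-\hat\delta(g)\}\Big]\pi(g)\,dg\cdot h^2+o(h^2).$$

(b) The variance is
$$\operatorname{Var}(\mathcal L_{\rm DR})=\frac1{nh}\int\mathbb E[\psi(g)]\,\pi(g)\,dg+o\Big(\frac1{nh}\Big),$$
where
$$\psi(g)=\int\frac{e(g)e(g')}{p(g')}\,\bar K\Big(\frac{g-g'}h\Big)\pi(g')\,dg'$$
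is almost surely bounded in $g$ whenever $e$ is. Moreover, the variance and the first term on the right are each $o(1/(nh))$. If $\pi$ is bounded, each is $O(1/n)$.

This is Theorem 3 of Li et al. with the factor $1/p(g)$ restored in (a). The factor appears in their derivation and is lost when the Taylor terms are collected. They print (b) without the expectation around $\psi$, and our proof shows that this version also holds, almost surely. The last two sentences of (b) strengthen their statement.

### 4.2 Choice of Bandwidth

**Theorem 2 (Mean-Squared Error).** Under Assumptions 1–3, suppose $\pi$ is bounded, and let $\beta$ be the coefficient of $h^2$ in Theorem 1(a). Then
$$\mathbb E(\mathcal L_{\rm DR}-\langle\delta\rangle)^2=\beta^2h^4+o(h^4)+O(1/n).$$

Thus any $h=O(n^{-1/4})$ gives error $O(1/n)$. The order $h\asymp n^{-1/5}$, which Li et al. derive in their Theorem 4, gives error of order $n^{-4/5}$ when $\beta\ne0$. The difference arises because their optimization treats $\psi$ as independent of $h$.

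### 4.3 Further Analysis: Generalization

Let $f^\dagger$ minimize $\mathcal L_{\rm DR}$ over a class $\mathcal F$, for which we take all suprema to be measurable. Write $e^f$ for the residual of $f$. With independent uniform signs $\sigma_j$, define
$$\mathcal R_g=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_j\sigma_je_j^f(g),\qquad \mathcal R(\mathcal F)=\int\mathcal R_g\,\pi(g)\,dg .$$

**Theorem 3 (Generalization Error Bound).** Let Assumptions 1–2 hold, with independent records and $\langle B\rangle<\infty$. Suppose that on $\mathcal G$ the losses are bounded, $1/p\le M_p$, and $|e^f|\le M$ for all $f\in\mathcal F$. Let $|K|\le M_K$ and $h\le M_pM_K$. Then, with probability at least $1-\eta$,
$$\mathcal L_{\rm ideal}(f^\dagger)\le\inf_{f\in\mathcal F}\mathcal L_{\rm ideal}(f)+|\mu_2|M\Big\langle\frac{|p''|}p\Big\rangle h^2+\frac{4M_pM_K}h\Big(\mathcal R(\mathcal F)+M\sqrt{\frac{\log(1/\eta)}n}\Big)+o(h^2).$$

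This is the counterpart of Theorem 5 of Li et al., with a smaller deviation constant. It differs from their statement in two other ways.

- The $h^2$ term contains $1/p$, and its absolute value is inside the integral because the integrand can change sign.
- The complexity is averaged over $g$ and measures the residuals $e^f$ in place of the losses $\delta^f$. Residuals and losses coincide for N-IPS. For N-DR, Example 4 shows that the losses alone do not suffice.

## 5 Synthetic Examples

The following examples explain the changes to the printed statements. Throughout, $x$ is uniform on $(0,1)$, $\pi$ is uniform on $[0,1]$, and $K$ is the standard normal density $\phi$. Examples 1–3 use $\delta\equiv1$ and $\hat\delta\equiv0$.

**Example 1 (The factor $1/p$).** Let $o$ be a fair coin and $G$ standard normal, with $x,o,G$ independent. Then $p=\phi/2$, and Gaussian convolution gives
$$\mathbb EZ=\int_0^1\frac1{\sqrt{1+h^2}}\exp\Big(\frac{g^2h^2}{2(1+h^2)}\Big)dg=1-\frac{h^2}3+O(h^4).$$
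This agrees with Theorem 1(a). The printed formula gives the coefficient $\frac14\int_0^1\phi''=-\phi(1)/4\ne-1/3$.

Since $Z=0$ with probability $1/2$, we also have $\operatorname{Var}Z\ge(\mathbb EZ)^2\to1$. So the order $1/n$ in Theorem 1(b) is attained.

**Example 2 (Independence).** In Example 1, let all pairs share one draw of $(o,G)$. Then $\operatorname{Var}(\mathcal L_{\rm DR})=\operatorname{Var}Z\ge1-o(1)$, whereas the variance formula tends to zero when $nh\to\infty$.

**Example 3 (Domination).** Let $p=\chi_x/4$, where $\chi_x:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[0,1]$, and vanishes outside $[-x,1+x]$. Since $p''=0$ on $[0,1]$, the bias formula predicts $o(h^2)$, with or without the factor $1/p$. But restricting the integral to $x<h/4$, $g>1-h/4$ and $t>1/2$ gives
$$\operatorname{Bias}=-\mathbb E\int_0^1\!\!\int\phi(t)\{1-\chi_x(g+ht)\}\,dt\,dg\le-\frac{h^2}{16}\int_{1/2}^\infty\phi .$$

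**Example 4 (Complexity).** Draw independent copies of $(x,o,G)$ as in Example 1. Use squared loss, $r\equiv0$, $m\equiv1$ and $h=n^{-1/5}$. Let $\mathcal F$ consist of the zero function and all measurable $\{\pm1\}$-valued functions. Each $\delta^f$ is identically $0$ or identically $1$. The complexity of the losses is therefore at most $n^{-1/2}$, and the printed bound on the excess loss tends to zero.

Let $V_j$ be the summands $Z_j$ of Example 1, whose average tends to $1$ in probability. The zero function has N-DR loss $n^{-1}\sum_j(1-V_j)\to0$. A function with $f(x_j)=1-2o_j$ has N-DR loss $n^{-1}\sum_j(4o_j-3V_j)\to-1$. Hence, with probability tending to one, $f^\dagger$ is nonzero and its excess loss is $1$.

## 6 Conclusion

The bias and variance of N-IPS and N-DR follow from one identity, applied to $K$ and to $|K|$. The argument also shows that averaging over a bounded target density removes the factor $1/h$ from the variance. Two limitations are inherited from the original analysis. Independent records with a continuous representation are an idealization when neighborhoods overlap. In addition, the estimators as defined use the true propensity and the loss $\delta(g)$ at levels $g\ne G$. Replacing these by estimated or observed quantities requires a separate analysis.

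## Appendix A. Related Work

**Kernel Weighting for Continuous Treatments.** The model and estimators are those of Li et al. (2024), whose proof is the only earlier one of their theorem that we know. Kallus and Zhou (2018) obtain bias, variance and generalization results for kernel-weighted evaluation of deterministic policies. Colangelo and Lee (2020) study a doubly robust estimator at a fixed treatment level. In those two settings nothing is averaged over a target density, and the variance does have order $1/(nh)$. Our bias argument is the classical kernel calculation (Rosenblatt, 1956; Parzen, 1962), which Li et al. also follow, written with an exact remainder. The main simplification is in the variance.

**Averaged Kernel Estimators and Classical Inequalities.** It is well known that averaging kernel estimates improves their rate (Newey, 1994; see also Delyon and Portier, 2016). Our two variance inequalities are those in the usual proof of Schur's test (Schur, 1911). The contribution here is to observe that they suffice for the variance formula of Li et al. Theorem 3 follows the Rademacher method (Bartlett and Mendelson, 2002). Its comparison of a bounded variable with a two-point variable goes back to Hoeffding (1963).

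## Appendix B. Proofs

### B.1 Proof of Theorem 1

Let $k$ be $K$ or $|K|$, and put $k_h(s)=k(s/h)/h$. Then
$$\mathbb E[o\,k_h(G-g)\mid x,r(g)]=\int k(t)\,p(g+ht)\,dt=p(g)\int k+\frac{h^2}2\int t^2k(t)\,Q(g,ht)\,dt. \tag{1}$$
The first equality is Assumption 1 and the definition of $p$. For the second, $k$ is even, so $p(g+ht)$ may be replaced by its average with $p(g-ht)$. Note that $a(g)$ is a function of the conditioning variables $(x,r(g))$.

**(a)** By (1) for $|K|$ and Assumption 3(a), Fubini's theorem applies to $\mathbb EY$. Since $\hat\delta+ap=\delta$, identity (1) for $K$ gives
$$\operatorname{Bias}(\mathcal L_{\rm DR})=\frac{h^2}2\,\mathbb E\iint a(g)\,t^2K(t)\,Q(g,ht)\,\pi(g)\,dt\,dg .$$
We have $Q(g,ht)\to p''(g)$, and the integrand is dominated by the integrable function $|a|B\,t^2|K|\,\pi$. Dominated convergence proves (a).

**(b)** Consider the largest $\pi$-mass of a kernel window,
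$$\varepsilon_h=\sup_s\int\Big|K\Big(\frac{s-g}h\Big)\Big|\pi(g)\,dg .$$
For every $c>0$ we have $\varepsilon_h\le ch\|K\|_1+\|K\|_\infty\int_{\{\pi>c\}}\pi$. Letting $h\to0$ and then $c\to\infty$ shows that $\varepsilon_h\to0$. If $\pi$ is bounded, then $\varepsilon_h=O(h)$.

Cauchy–Schwarz for the measure $|K_h(G-g)|\pi(g)\,dg$ gives
$$Y^2\le\frac{\varepsilon_h}h\int o\,|K_h(G-g)|\,a(g)^2\pi(g)\,dg .$$
By (1) for $|K|$, the last integral has expectation $O(\langle a^2p\rangle+h^2\langle a^2B\rangle)$. This is $O(1)$ by Assumption 3(b), because $a^2p=ae\le(a^2+e^2)/2$. Pairwise independence now gives
$$nh\operatorname{Var}(\mathcal L_{\rm DR})=h\operatorname{Var}Z\le2h\langle\hat\delta^2\rangle+2h\,\mathbb EY^2=O(h+\varepsilon_h). \tag{2}$$

Next, $\bar K$ is even, and its definition gives $\int|\bar K((s-g)/h)|\pi(g)\,dg\le\|K\|_1\varepsilon_h$ for all $s$. Using $2|e(g)a(g')|\le e(g)^2+a(g')^2$, we obtain
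$$\int|\psi|\,\pi\le\tfrac12\|K\|_1\,\varepsilon_h\int(e^2+a^2)\,\pi . \tag{3}$$
The right side is $O(\varepsilon_h)$, both in expectation and almost surely.

By (2) and (3), $nh\operatorname{Var}(\mathcal L_{\rm DR})$ and $\langle\psi\rangle$ both tend to zero, and both are $O(h)$ when $\pi$ is bounded. The same then holds for their difference, which proves the variance formula and the stated rates. Finally, $|\psi(g)|\le|e(g)|\,\|\bar K\|_\infty\int|a|\pi$ gives the boundedness claim. ∎

### B.2 Proof of Theorem 2

Add the square of the bias in Theorem 1(a) to the $O(1/n)$ variance in Theorem 1(b). ∎

### B.3 Proof of Theorem 3

We use the bounded differences inequality in exponential form (McDiarmid, 1989). If $F$ is a function of $n$ independent variables, and changing one variable changes $F$ by at most $c$, then
$$\mathbb E\exp\{\lambda(F-\mathbb EF)\}\le\exp(\lambda^2nc^2/8)\qquad(\lambda>0). \tag{4}$$

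Let $C=M_pM_K/h\ge1$ and $W_j(g)=o_jK_h(G_j-g)/p_j(g)\in[-C,C]$. Write $1-W_j=\xi_j+b_j$, where $b_j=1-\mathbb E[W_j\mid x_j]$. Then $|\xi_j|,|b_j|\le2C$, and
$$\mathcal L_{\rm ideal}(f)-\mathcal L_{\rm DR}(f)=\int\frac1n\sum_j(\xi_j+b_j)\,e_j^f\,\pi .$$
Since $f^\dagger$ minimizes $\mathcal L_{\rm DR}$, its excess ideal loss is at most $\int(S+T)\pi$, where
$$S(g)=\sup_{f,f'\in\mathcal F}\frac1n\sum_j\xi_j(g)\{e_j^f(g)-e_j^{f'}(g)\},\qquad T(g)=\frac{2M}n\sum_j|b_j(g)| .$$

Fix $g$ and condition on $(x_j,r_j(g))_{j\le n}$. This determines the residuals at $g$, as well as $\mathcal R_g$ and $T(g)$. By Assumption 1 and independence of the records, the $\xi_j$ are then independent and centered. Given $\xi$, draw independent signs with $\mathbb E[\sigma_j\mid\xi]=\xi_j/(2C)$. After averaging over $\xi$, these signs are independent and uniform. Jensen's inequality therefore bounds the conditional mean of $S(g)$ by
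$$2C\,\mathbb E_\sigma\sup_{f,f'}\frac1n\sum_j\sigma_j\{e_j^f(g)-e_j^{f'}(g)\}=4C\mathcal R_g .$$

Changing one $\xi_j$ changes $S(g)$ by at most $4CM/n$. Changing one $x_j$ changes $T(g)$ by at most the same amount. Apply (4) first to $S(g)$, conditionally, and then to $T(g)$. For $X(g)=S(g)-4C\mathcal R_g+T(g)-\mathbb ET(g)$ this gives
$$\mathbb E\exp\{\lambda X(g)\}\le\exp(4\lambda^2C^2M^2/n).$$
By Jensen's inequality, $\int X\pi$ satisfies the same bound. Markov's inequality with the optimal $\lambda$ shows that $\int X\pi\le4CM\sqrt{\log(1/\eta)/n}$ with probability at least $1-\eta$.

Finally, (1) gives $b(g)=-\frac{h^2}{2p(g)}\int t^2K(t)Q(g,ht)\,dt$. Dominated convergence yields $\langle T\rangle=|\mu_2|M\langle|p''|/p\rangle h^2+o(h^2)$. Substituting into $\int(S+T)\pi=\int X\pi+4C\mathcal R(\mathcal F)+\langle T\rangle$ completes the proof. ∎

## Appendix C. Extension: Vector-Valued Representations

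Let $g\in\mathbb R^q$, and use the product kernel $\mathbf K(t)=\prod_lK(t_l)$ with bandwidths $h=(h_1,\dots,h_q)\to0$. Products and quotients by $h$ are taken coordinatewise. Put $H=\prod_lh_l$ and $\mathbf K_h(s)=\mathbf K(s/h)/H$, and define $Y$ and $\psi$ with $\mathbf K$. Set
$$D(g,s)=p(g+s)-2p(g)+p(g-s),\qquad B(g)=\sup_{s\ne0}\frac{|D(g,s)|}{|s|^2}.$$
The next result is Theorem 6 of Li et al., with the same correction as before.

**Theorem 4 (Bias and Variance in Dimension $q$).** Under Assumptions 1–3,
$$\operatorname{Bias}(\mathcal L_{\rm DR})=\frac{\mu_2}2\sum_{l=1}^qh_l^2\Big\langle\frac{\partial_l^2p}p\,e\Big\rangle+o(|h|^2),\qquad\operatorname{Var}(\mathcal L_{\rm DR})=\frac{\langle\psi\rangle}{nH}+o\Big(\frac1{nH}\Big).$$
If $\pi$ is bounded, the variance is $O(1/n)$.

*Proof.* The last term of (1) becomes $\frac12\int k(t)D(g,ht)\,dt$. The difference $D(g,s)-s^\top\nabla^2p(g)s$ is $o(|s|^2)$ as $s\to0$, and its absolute value is at most $2B(g)|s|^2$. Since $|ht|\le|h||t|$, dominated convergence lets us replace $D$ by this quadratic form in the bias, at a cost of $o(|h|^2)$. The bias formula follows because $\int t_lt_{l'}\mathbf K(t)\,dt$ equals $\mu_2$ for $l=l'$ and $0$ otherwise.

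For the variance, $\varepsilon_h\le cH\|\mathbf K\|_1+\|\mathbf K\|_\infty\int_{\{\pi>c\}}\pi$. Inequalities (2) and (3) hold by the same steps, with $H$ as the normalizing factor. ∎
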